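# A short proof of viscosity convergence for a split feasibility problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Zhang studied a projected viscosity method for an inverse strongly monotone operator that has a zero in a given closed convex set. We give a short proof of their strong convergence theorem under the original conditions $\alpha_n\to0$, $\beta_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n=o(\beta_n)$. One inequality, valid on the whole constraint set, reduces the theorem to the vanishing of an infinite product. The proof needs no preliminary bound on the iterates, no subsequence of them, and no auxiliary lemma on real sequences. The same estimate gives their theorems on consistent split feasibility problems, including the one for Meir-Keeler contractions.

**Keywords:** Viscosity approximation, inverse strongly monotone operator, penalty inequality, split feasibility problem.

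**2020 MSC:** 47H05, 47H09, 47J25.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset D$ are nonempty closed convex subsets of $H$. The metric projection $P_C$ is nonexpansive, and a point $p\in C$ equals $P_Cu$ exactly when
$$\langle u-p,z-p\rangle\leqslant0,\quad\forall z\in C.\tag{1.1}$$
Every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$.

A mapping is *$\alpha$-contractive* if it has a Lipschitz constant $\alpha\in(0,1)$. As in [17], we call $g$ a *Meir-Keeler contraction* if to each $t>0$ there corresponds $\delta>0$ with
$$\|x-y\|\leqslant t+\delta\ \Longrightarrow\ \|g(x)-g(y)\|\leqslant t.$$
An operator $F:D\to H$ is *$\nu$-inverse strongly monotone*, where $\nu>0$, if
$$\langle Fx-Fy,x-y\rangle\geqslant\nu\|Fx-Fy\|^2,\quad\forall x,y\in D.\tag{1.2}$$
For such an operator we write $S=C\cap F^{-1}(0)$. The device of Minty [12] gives
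$$S=\{z\in C:\ \langle Fy,y-z\rangle\geqslant\nu\|Fy\|^2\ \text{ for all }y\in C\}.$$
Indeed, one inclusion is (1.2), and the other follows by taking $y=z$. Hence $S$ is closed and convex.

The main example comes from the split feasibility problem of Censor and Elfving [4]. Given real Hilbert spaces $H_1,H_2$, nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, and a bounded linear operator $A:H_1\to H_2$, one seeks a point of
$$\Gamma=\{x\in C:\ Ax\in Q\}.\tag{1.3}$$
Byrne [3] treated this problem through the operator $F=A^*(I-P_Q)A$.

Halpern [7] obtained norm convergence of a fixed point iteration by averaging each step with a fixed anchor. Moudafi [13] replaced the anchor by a contraction, and Suzuki [15] admitted Meir-Keeler contractions. Yang and Zhang [17] combined the viscosity method with vanishing steps along $-F$, so that neither $\nu$ nor $\|A\|$ has to be known. Their main result is Theorem 2.1 below.

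The usual proofs of such theorems have four stages. One bounds the iterates, derives a recursion, selects a special subsequence by means of a lemma on real sequences, and identifies its weak limit by demiclosedness. Lemmas for the third stage were given by Maingé [9] and by Saejung and Yotkaew [14]; see [1, Lemma 3.1] for a recent one. The shortest version known to us is the one followed in [17], which rests on a later lemma of Maingé [10]. Another approach tracks a moving regularized problem, as in Chen [5]. It uses the differences of consecutive parameters, on which Theorem 2.1 imposes no separate condition.

We dispense with the first and third stages. Weak compactness is used once, in the following penalty inequality, which does not mention the iteration. Its term $\mu\|x-p\|^2$ makes it valid on all of $C$, so it can be applied to every iterate without knowing where that iterate lies.

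The form of the inequality and its proof by contradiction are modelled on the Ehrling-Lions lemma [2, Exercise 6.12]. Its closest relative in fixed point theory, to our knowledge, is the principle that almost fixed points in a bounded set almost satisfy the limiting variational inequality; see Kohlenbach [8] and Ferreira, Leuştean and Pinto [6, Section 2].

**Lemma 1.1.** *Let $F$ satisfy (1.2), let $G:C\to H$ be $L$-Lipschitzian, and let $p\in C$ satisfy $\langle Gp,p-z\rangle\leqslant0$ for all $z\in S$. For any $\mu,\varepsilon>0$ there is an integer $k\geqslant1$ such that*
$$\langle Gp,p-x\rangle+\frac1k\|Gx\|^2\leqslant k\|Fx\|^2+\mu\big(\|x-p\|^2+\varepsilon\big),\quad\forall x\in C.\tag{1.4}$$

*Proof.* Otherwise, for each $k$ there is $z_k\in C$ such that, with $d_k=\|z_k-p\|$,
$$k\|Fz_k\|^2+\mu d_k^2+\mu\varepsilon<\langle Gp,p-z_k\rangle+\frac1k\big(\|Gp\|+Ld_k\big)^2.\tag{1.5}$$
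The sequence $\{d_k\}$ is bounded, since dividing (1.5) by $d_k^2$ along a subsequence with $d_k\to\infty$ would give $\mu\leqslant0$. So the right side of (1.5) is bounded, and $Fz_k\to0$. Along a subsequence, $z_k\rightharpoonup z\in C$ and
$$\nu\|Fz_k-Fz\|^2\leqslant\langle Fz_k,z_k-z\rangle-\langle Fz,z_k-z\rangle\to0.$$
Thus $Fz=0$, that is, $z\in S$. In the limit, (1.5) gives $\mu\varepsilon\leqslant\langle Gp,p-z\rangle\leqslant0$, a contradiction. □

The next lemma is a variant of an observation of Suzuki [15]. It is needed only for Theorem 2.6.

**Lemma 1.2.** *A Meir-Keeler contraction $g:H\to H$ is nonexpansive, and for each $r>0$ there is $\lambda\in(0,1)$ with*
$$\|g(x)-g(y)\|\leqslant(1-\lambda)\|x-y\|+\lambda r,\quad\forall x,y\in H.\tag{1.6}$$
*Moreover, $P_Kg$ has exactly one fixed point for every nonempty closed convex set $K\subset H$.*

*Proof.* For nonexpansiveness, take $t=\|x-y\|$ in the definition when $x\neq y$. Next take $t=r/2$ and a corresponding $\delta\leqslant r/2$, and put $s=t+\delta\leqslant r$. Cut the segment $[x,y]$, of length $d$, into $\lfloor d/s\rfloor$ pieces of length $s$ and a remainder. The triangle inequality gives
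$$\|g(x)-g(y)\|\leqslant d-\delta\lfloor d/s\rfloor\leqslant d-\frac\delta s(d-s),$$
which implies (1.6) with $\lambda=\delta/s$.

The theorem of Meir and Keeler [11] states that a self-map $T$ of a nonempty complete metric space $(X,\rho)$ has a unique fixed point if, for each $t>0$, there is $\eta>0$ such that $t\leqslant\rho(x,y)<t+\eta$ implies $\rho(Tx,Ty)<t$. By (1.6) with $r=t/2$, the map $T=P_Kg$ satisfies this condition with $\eta=\lambda t/2$. □

## 2. Main results

The theorems and corollaries are numbered as in [17]. In Theorem 2.1 we allow $f$ to take values outside $C$. If $x_1\notin C$, the value $f(x_1)$ may be chosen arbitrarily.

**Theorem 2.1.** *Suppose that $C\subset D$ are nonempty closed convex subsets of a real Hilbert space $H$, that $F:D\to H$ is $\nu$-inverse strongly monotone with $S=C\cap F^{-1}(0)\neq\emptyset$, and that $f:C\to H$ is $\alpha$-contractive. Suppose that $\alpha_n,\beta_n\in(0,1]$ satisfy*

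(i) $\alpha_n\to0$ *and* $\beta_n\to0$;

(ii) $\sum_{n=1}^\infty\alpha_n=\infty$;

(iii) $\alpha_n=o(\beta_n)$.

*Then, for every $x_1\in D$, the iterates*
$$x_{n+1}=P_C[\alpha_nf(x_n)+(1-\alpha_n)(x_n-\beta_nFx_n)],\quad n\geqslant1,\tag{2.1}$$
*converge in norm to the unique point $p\in S$ with*
$$\langle f(p)-p,p-z\rangle\geqslant0,\quad\forall z\in S.\tag{2.2}$$

*Proof.* By (1.1), condition (2.2) means $p=P_Sf(p)$. Banach's contraction principle on $S$ gives exactly one such point. Put $G=I-f$ and $\gamma_n=(1-\alpha_n)\beta_n$. Then (2.1) takes the familiar steepest descent form (compare Yamada [16])
$$x_{n+1}=P_C[x_n-\alpha_nGx_n-\gamma_nFx_n].$$

Fix $\varepsilon>0$, put $\mu=(1-\alpha)/2$, and take $k$ from Lemma 1.1, which applies by (2.2). By (i) and (iii), there is $N\geqslant2$ such that
$$\alpha_n\leqslant\frac1k\quad\text{and}\quad\gamma_n(\nu-\gamma_n)\geqslant k\alpha_n,\quad\forall n\geqslant N.$$

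Write $a_n=\|x_n-p\|^2$ and let $n\geqslant N$, so that $x_n\in C$. We expand the square using $\langle Fx_n,x_n-p\rangle\geqslant\nu\|Fx_n\|^2$ and $\|u+v\|^2\leqslant2\|u\|^2+2\|v\|^2$, and then apply the choice of $N$ and (1.4):
$$\begin{aligned}
a_{n+1}&\leqslant\|x_n-p-\alpha_nGx_n-\gamma_nFx_n\|^2\\
&\leqslant a_n-2\alpha_n\langle Gx_n,x_n-p\rangle-2\gamma_n(\nu-\gamma_n)\|Fx_n\|^2+2\alpha_n^2\|Gx_n\|^2\\
&\leqslant a_n-2\alpha_n\Big[\langle Gx_n,x_n-p\rangle+k\|Fx_n\|^2-\frac1k\|Gx_n\|^2\Big]\\
&\leqslant a_n-2\alpha_n\big[\langle Gx_n-Gp,x_n-p\rangle-\mu(a_n+\varepsilon)\big].
\end{aligned}\tag{2.3}$$

Since $f$ is $\alpha$-contractive, $\langle Gx_n-Gp,x_n-p\rangle\geqslant2\mu a_n$. As $0<2\mu\alpha_n<1$, we obtain
$$a_{n+1}-\varepsilon\leqslant(1-2\mu\alpha_n)(a_n-\varepsilon)\leqslant\cdots\leqslant(a_N-\varepsilon)\prod_{j=N}^n(1-2\mu\alpha_j).\tag{2.4}$$
The product tends to $0$ by (ii). Hence $\limsup a_n\leqslant\varepsilon$ for every $\varepsilon>0$, and $x_n\to p$. □

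*Remark* 2.2. The argument also avoids two steps of [17] that need repair. The lower estimate (2.8) there drops a nonpositive term of $r_n$, coming from the contraction, that has not been shown to vanish. Also, $I-F$ is taken to be nonexpansive, which fails for $F=3I$; one should use $I-\nu F$ instead.

A constant $f$ gives the anchored method.

**Corollary 2.3.** *Under the hypotheses of Theorem 2.1, replace $f(x_n)$ in (2.1) by a fixed $u\in H$. Then $x_n\to P_Su$ in norm.*

We turn to the split feasibility problem. The reduction is the standard one [3, 17].

**Theorem 2.4.** *In the setting of (1.3), suppose that $\Gamma\neq\emptyset$, that $f:H_1\to H_1$ is contractive, and that $\alpha_n,\beta_n\in(0,1]$ satisfy* (i)–(iii). *Then, for every $x_1\in H_1$, the iterates*
$$x_{n+1}=P_C[\alpha_nf(x_n)+(1-\alpha_n)(x_n-\beta_nA^*(I-P_Q)Ax_n)],\quad n\geqslant1,\tag{2.5}$$
*converge in norm to the unique $p\in\Gamma$ with $\langle f(p)-p,p-z\rangle\geqslant0$ for all $z\in\Gamma$. Equivalently, $p=P_\Gamma f(p)$.*

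*Proof.* Put $R=I-P_Q$ and $F=A^*RA$. Adding two instances of (1.1) gives $\langle Ru-Rv,P_Qu-P_Qv\rangle\geqslant0$, that is, $\langle Ru-Rv,u-v\rangle\geqslant\|Ru-Rv\|^2$. Consequently,
$$\langle Fx-Fy,x-y\rangle\geqslant\|RAx-RAy\|^2\geqslant\frac{\|Fx-Fy\|^2}{1+\|A\|^2}.\tag{2.6}$$
If $Ax\in Q$, then $RAx=0$ and $Fx=0$. Conversely, if $Fx=0$, then (2.6) with $y\in\Gamma$ gives $RAx=0$, so $Ax\in Q$. Thus $S=\Gamma$, and Theorem 2.1 applies with $D=H_1$. □

**Corollary 2.5.** *Under the hypotheses of Theorem 2.4, replace $f(x_n)$ in (2.5) by a fixed $u\in H_1$. Then $x_n\to P_\Gamma u$ in norm.*

For Meir-Keeler contractions, [17] follows Suzuki [15] in introducing a second iteration and comparing the two in separate cases. Here the result comes directly from (2.3).

**Theorem 2.6.** *Keep the hypotheses of Theorem 2.4, but replace $f$ by a Meir-Keeler contraction $g:H_1\to H_1$. Then the iterates (2.5) converge in norm to the unique $p\in\Gamma$ with $\langle g(p)-p,p-z\rangle\geqslant0$ for all $z\in\Gamma$. Equivalently, $p=P_\Gamma g(p)$.*

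*Proof.* The point $p$ exists and is unique by Lemma 1.2 and (1.1). Let $F$ be as in the preceding proof, and put $G=I-g$, which is $2$-Lipschitzian. Fix $\varepsilon>0$, take $\lambda$ from (1.6) with $r=\sqrt\varepsilon$, and put $\mu=\lambda/4$. With $a_n=\|x_n-p\|^2$, we have
$$\langle Gx_n-Gp,x_n-p\rangle\geqslant\lambda\big(a_n-\sqrt{\varepsilon a_n}\big)\geqslant2\mu(a_n-\varepsilon).$$
The derivation of (2.3) is valid for any $\mu>0$ and any $G$ and $p\in S$ satisfying the hypotheses of Lemma 1.1. Hence, for all large $n$,
$$a_{n+1}-3\varepsilon\leqslant(1-2\mu\alpha_n)(a_n-3\varepsilon).$$
Iterating as in (2.4) gives $\limsup a_n\leqslant3\varepsilon$. Since $\varepsilon>0$ was arbitrary, $x_n\to p$. □
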